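\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Psd}{\mathbf{Psd}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\content}{\mathrm{content}}

\title{A Short Proof that Monotone Learners Depend on Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{language learning in the limit}, a learner is \emph{monotone} if it never withdraws an element which it has guessed correctly. Dosko\v{c} and K\"otzing showed that such learners need the order of their data: some class has a monotone explanatory learner, but no monotone \emph{partially set-driven} learner, not even a \emph{behaviourally correct} one. Their proof combines a self-learning class with the Operator Recursion Theorem.

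We give a short proof which uses no self-learning class and no recursion theorem. The separating class is explicit, and its learner only compares coordinates of pairs. The diagonalization reduces to the fact that every total computable function agrees infinitely often with $j\mapsto\varphi_j(j)$. We also show that some appeal to computability is unavoidable.
\end{abstract}

\section{Introduction}

\emph{Inductive inference} asks which formal languages can be identified algorithmically from examples. In the model of \citet{Gold67}, a computable learner reads a \emph{text}, that is, a listing of a computably enumerable set, and after each datum conjectures a program enumerating that set. An \emph{explanatory} learner ($\Ex$) has to settle on one correct program. A \emph{behaviourally correct} learner ($\Bc$) only has to be right from some point on \citep{CL82,OW82}.

Two further requirements concern us here. A \emph{monotone} learner ($\Mon$) may not drop an element of the target language once it has conjectured it \citep{Jantke91,Wiehagen91}. A \emph{partially set-driven} learner ($\Psd$) knows which data it has seen and how many steps have passed, but, unlike a \emph{Gold-style} learner ($\G$), not the order of the data \citep{BB75,SR84}. We name a criterion by listing its ingredients, as in $\Txt\G\Mon\Ex$, and use square brackets for the collection of classes learnable under it.

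Often the order is of no use. This is so for unrestricted explanatory learning \citep{SR84,Fulk90}. It is also so for behaviourally correct learners which are \emph{strongly} monotone, meaning that they drop no elements at all \citep{KS16}. For indexed families, \citet{LZ96} found that order can matter to monotone learners when the hypothesis space is constrained. \citet[Thm.~7]{DK20} proved, as their main result, that it matters even when arbitrary programs and semantic convergence are allowed:
\[
  [\Txt\G\Mon\Ex]\setminus[\Txt\Psd\Mon\Bc]\neq\emptyset .
\]

Their proof, the only earlier one we know, rests on the following idea. On each of infinitely many disjoint infinite languages, an opposing learner must at some point predict an element it has not seen. A further language collects the data shown up to these points and omits the predicted elements. Languages of a third kind force a monotone learner which ignores order to retain its predictions. We keep this idea, and the credit for it is theirs. The complexity of their proof comes from the Gold-style learner, which has to know the opponent's prediction points. It obtains them by running its data as programs, following the technique of self-learning classes \citep{CK16}. As the prediction points in turn depend on these data, infinitely many programs and languages are defined simultaneously with the Operator Recursion Theorem \citep{Case74}.

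In Section~\ref{sec:main}, we remove this circularity by two changes. Firstly, we cut the $j$-th language after $\varphi_j(j)$ elements, without reference to any opponent. The prediction points of an opponent form a total computable function, so the cut is in the right place whenever $j$ is an index of that function. Secondly, each language of the third kind announces itself by a fixed marker, in place of the predicted element. The Gold-style learner then never needs to locate a cut, and only one of its mind changes has to be checked for monotonicity. Both devices have precedents in other separations. Cutting the $j$-th language according to the $j$-th program goes back to work on conservative learning \citep{Angluin80} and is common for indexed families \citep{LZ96}. Markers appear, for example, in \citet[Thm.~22]{KP16}.

In Section~\ref{sec:noncomp}, which is not needed for the proof, we show that the separation disappears if the opponent may be non-computable. Thus, no purely combinatorial argument can replace the remaining diagonal step.

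\section{Language Learning in the Limit}

We use the definitions of \citet{DK20} and recall those we need.

\subsection{Preliminaries}

Let $\N=\{0,1,2,\dots\}$ and let $\langle\cdot,\cdot\rangle\colon\N^2\to\N$ be a computable bijection. Let $(\varphi_e)_{e\in\N}$ be a standard numbering of the partial computable functions and $W_e$ the domain of $\varphi_e$. The sets $W_e$ are the \emph{languages}. We use two textbook facts \citep{Rogers87}. Every computable function has infinitely many indices, and indices for a uniformly computably enumerable sequence of sets can be computed (the S-m-n Theorem).

The \emph{content} of a finite or infinite sequence over $\N\cup\{\#\}$ is the set of numbers in it, where $\#$ denotes a pause. A \emph{text} of $L$ is any infinite sequence $T$, computable or not, with $\content(T)=L$. We write $T[n]$ for its initial segment of length $n$ and denote concatenation by juxtaposition. Every finite sequence with content in $L$ extends to a text of $L$.

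\subsection{Learning Criteria}

A \emph{learner} $h$ is a partial computable function. Its $n$-th hypothesis on a text $T$ is $p(n)=h(T[n])$ if it is a $\G$-learner, and $p(n)=h(\content(T[n]),n)$ if it is a $\Psd$-learner. In the latter case we put $h^*(\sigma)=h(\content(\sigma),|\sigma|)$, which is invariant under rearranging $\sigma$. The three restrictions each require $p$ to be total and read
\begin{align*}
  \Ex &\colon\quad \exists n_0\,\forall n\ge n_0\colon\ p(n)=p(n_0)\text{ and }W_{p(n)}=\content(T),\\
  \Bc &\colon\quad \exists n_0\,\forall n\ge n_0\colon\ W_{p(n)}=\content(T),\\
  \Mon &\colon\quad \forall m\,\forall n\le m\colon\ W_{p(n)}\cap\content(T)\subseteq W_{p(m)}\cap\content(T).
\end{align*}
It suffices to check $\Mon$ for consecutive hypotheses. A class belongs to $[\Txt\G\Mon\Ex]$ if one $\G$-learner satisfies $\Mon$ and $\Ex$ on all texts of all its languages. The other criteria are defined in the same way.

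\section{Separating Monotone Learning Criteria}

We first prove the separation and then show that it depends on the learners being computable.

\subsection{Computable Monotone Learning}\label{sec:main}

We say that $\langle j,i\rangle$ lies in \emph{column} $j$, and we call the numbers $\langle j,0\rangle$ \emph{markers}. Let $\La$ consist of the following languages, where $j$ ranges over $\N$:
\begin{align*}
  A_j &= \{\langle j,i\rangle \mid i\ge 1\},\\
  U &= \{\langle k,i\rangle \mid \varphi_k(k)\text{ is defined and }1\le i\le\varphi_k(k)\},\\
  B_j &= \{\langle j,0\rangle\}\cup A_j\cup\{\langle k,i\rangle\in U \mid k<j\}.
\end{align*}
These sets are uniformly computably enumerable. The set $U$ meets infinitely many columns, since the constant function $1$ has infinitely many indices.

Order helps for the following reason. A learner which has conjectured $A_j$ cannot safely give it up while $B_j$ is still possible. A Gold-style learner takes on this obligation only for the column it sees first, and any datum from a higher column releases it. A partially set-driven learner must always allow for the highest column having come first.

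\begin{theorem}\label{thm:main}
  The class $\La$ lies in $[\Txt\G\Mon\Ex]\setminus[\Txt\Psd\Mon\Bc]$.
\end{theorem}

\begin{proof}
  We first give a $\Txt\G\Mon\Ex$-learner $h$ for $\La$. Fix indices for $\emptyset$ and $U$ and, computably in $j$, for $A_j$ and $B_j$. Given $\sigma$, let $j$ be the column of the first number in $\sigma$, if any, and let $h(\sigma)$ be the fixed index of
  \[
    \begin{cases}
      \emptyset, & \text{if }\content(\sigma)=\emptyset,\\
      B_k, & \text{else, if $\sigma$ contains a marker, the first being }\langle k,0\rangle,\\
      U, & \text{else, if $\sigma$ meets a column higher than }j,\\
      A_j, & \text{otherwise.}
    \end{cases}
  \]
  On any text of a language $L\in\La$, the learner $h$ converges to the fixed index of $L$. Indeed, $A_j$ has no marker and lies in column $j$, the set $U$ has no marker and meets infinitely many columns, and $B_k$ has exactly the marker $\langle k,0\rangle$.

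  Along such a text, the conjectures follow the order $\emptyset,A_j,U,B_k$, possibly omitting some, and $B_k$ is conjectured only if it is correct. No element of $L$ is lost by leaving $\emptyset$ or by moving to a correct conjecture. This leaves a change from $A_j$ to $U$ when $L\ne U$. Then $L$ meets both column $j$ and a higher one, so $L=B_k$ for some $k>j$, and hence $A_j\cap L\subseteq U$. Thus, $h$ is monotone.

  Now suppose that some $g$ $\Txt\Psd\Mon\Bc$-learns $\La$. For each $j$, since $g$ learns $A_j$, all sufficiently large $n$ satisfy
  \begin{equation}\label{eq:predict}
    \langle j,n+1\rangle\in W_{g^*(\langle j,1\rangle,\dots,\langle j,n\rangle)}.
  \end{equation}
  Search for such an $n$ by dovetailing and let $f(j)$ be the first one found. Then $f$ is total and computable.

  Let $\sigma_k$ be the finite, possibly empty, sequence listing column $k$ of $U$ by increasing second coordinate. Then $T=\sigma_0\sigma_1\sigma_2\cdots$ is a text of $U$. Let $j$ be any index of $f$. As $\varphi_j(j)=f(j)$, we have $\sigma_j=(\langle j,1\rangle,\dots,\langle j,f(j)\rangle)$, and $x=\langle j,f(j)+1\rangle$ lies in $B_j\setminus U$. By~\eqref{eq:predict}, $x\in W_{g^*(\sigma_j)}$. The sequence $\sigma_j\sigma_0\cdots\sigma_{j-1}$ begins a text of $B_j$, so monotonicity on $B_j$, followed by a rearrangement, gives
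  \[
    x\in W_{g^*(\sigma_j\sigma_0\cdots\sigma_{j-1})}=W_{g^*(\sigma_0\cdots\sigma_{j-1}\sigma_j)}.
  \]
  Hence, the hypothesis of $g$ on $\sigma_0\cdots\sigma_j$ is not one for $U$. Since $f$ has infinitely many indices, $g$ is wrong on arbitrarily long initial segments of $T$, a contradiction.
\end{proof}

Note that $g$ was allowed to be partial, whereas $h$ is total and changes its mind at most twice after its first non-empty conjecture.

\subsection{Non-Computable Monotone Learning}\label{sec:noncomp}

We used the computability of $g$ once, to obtain indices for $f$. Some separations, such as that of monotone from strongly monotone learning \citep[Thm.~22]{KP16}, make no use of the opponent's computability. No choice of class yields such a proof here.

\begin{theorem}\label{thm:noncomp}
  Every class in $[\Txt\G\Mon\Bc]$ is $\Txt\Psd\Mon\Bc$-learned by some, not necessarily computable, function.
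\end{theorem}

\begin{proof}
  Let $h$ $\Txt\G\Mon\Bc$-learn the non-empty class $\{L_0,L_1,\dots\}$, listed with repetitions if necessary. For each $i$, choose an initial segment $\rho_i$ of a text of $L_i$ so long that $W_{h(\rho_i)}=L_i$ and that $\content(\rho_i)\not\subseteq L_k$ for every $k<i$ with $L_i\not\subseteq L_k$. For finite $D\subseteq\N$ and $t\in\N$, put
  \[
    I(D,t)=\{i\le t\mid\content(\rho_i)\subseteq D\},\qquad V_i(D,t)=\bigcap_{\tau}W_{h(\rho_i\tau)}.
  \]
  Here $\tau$ ranges over the sequences over $D\cup\{\#\}$ of length at most $t$, and an undefined hypothesis counts as $\emptyset$. The union of the $V_i(D,t)$ over $i\in I(D,t)$ is computably enumerable. Let $g(D,t)$ be an index for it.

  Let $(D,t)$ run along a text of $L_k$ and let $i\in I(D,t)$. The empty $\tau$ gives $V_i(D,t)\subseteq L_i$, and monotonicity of $h$ on $L_k$ gives $L_i\cap L_k\subseteq V_i(D,t)$. Therefore,
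  \[
    W_{g(D,t)}\cap L_k=\bigcup_{i\in I(D,t)}(L_i\cap L_k).
  \]
  The set $I(D,t)$ only grows and eventually contains $k$. So $g$ is monotone, and its conjectures eventually include $L_k$.

  It remains to see that they are eventually included in $L_k$. For $i\in I(D,t)$ with $i\ge k$, the choice of $\rho_i$ gives $V_i(D,t)\subseteq L_i\subseteq L_k$. For each of the finitely many $i<k$ which ever enter $I(D,t)$, some $\tau$ over $L_k\cup\{\#\}$ satisfies $W_{h(\rho_i\tau)}=L_k$, because $h$ learns $L_k$. From some point on this $\tau$ takes part in the intersection, and then $V_i(D,t)\subseteq L_k$.
\end{proof}

\section{Conclusion and Future Work}

The separation of \citet{DK20} is witnessed by an explicit class, and the argument against partially set-driven learners takes one search and one rearrangement. By Theorem~\ref{thm:noncomp}, the obstacle these learners face is computational. It would be interesting to determine which oracles let them recover all of $[\Txt\G\Mon\Bc]$, and which other separations obtained from self-learning classes have similarly plain witnesses.

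\end{document}
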